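# UNFREEZING THE PRIOR WITHOUT A SEMANTIC PATH: MINIMAX ADAPTATION OF DIRECT PFNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Prior-Data Fitted Network (PFN) predicts under the prior of its training simulator. A recent method changes that prior after training by exposing selected simulator variables and assuming that deployment tilts them within a known parametric family. We determine what can be achieved with neither ingredient. The deployment prior may be any prior within Kullback–Leibler divergence $R\ge1$ of the training prior. We use $T$ deployment histories of length $k$ as prompts to a frozen, Bayes-exact PFN and average its predictions with likelihood weights. For classification or bounded regression with noisy responses, the log-loss regret is $O\big(R/\sqrt{\min\{k,\log T\}}\big)$ at every history length. The constant does not depend on the input dimension or the class of regression functions. We prove that no adaptation method has a better worst-case rate. Every such simulator also admits one semantic path with $J$ values whose reweightings serve all these shifts with regret $O(R/\sqrt{\log J})$, and this rate is optimal too. Both results rest on a sharp inequality for Bayesian prediction under a wrong prior: after $n$ observations, the regret is $O(R/\sqrt n)$. Without noise, none of these guarantees is possible.

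## 1 INTRODUCTION

A PFN (Müller et al., 2022) is trained on simulated tasks to predict a response $y$ from a query $x$ and a history $D$. At its population optimum it returns the posterior predictive distribution under the training prior. When deployment tasks follow another prior, this prediction is no longer optimal.

Adaptive-PFN (Anonymous, 2026) addresses the mismatch by exposing a *semantic path*, a chosen set of simulator variables. One network infers the path and a second predicts conditionally on it. Deployment histories are used to fit an exponential tilt of the path distribution. With exact networks, a correctly specified and identified tilt, and a large source bank, the regret is of order $1/T$. The path must be selected before training, and a goodness-of-fit test checks whether the selection was adequate.

This leaves two questions. Can a direct PFN, which exposes nothing, be adapted when the form of the shift is unknown? Is there a semantic path that is adequate for every shift?

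We answer both, with matching upper and lower bounds. Prepending a history to the context of a PFN replaces its prior by a posterior. Averaging over several such *prompts* therefore installs a mixture of posteriors as the new prior. This gives three results:

- **Bound the cost of a wrong prior.** The classical bound controls regret summed over history lengths. We prove a sharp bound at each individual length (Section 2.2).
- **Adapt without a shift family.** Using deployment histories as prompts gives vanishing regret, uniformly over noisy simulators, shifts and history lengths. No parameter is fitted (Section 2.3).
- **Expose one path for all shifts.** A fixed dictionary of random prompts is a semantic path that serves every shift at once (Section 2.4).

**Optimality.** Section 3 shows that these rates cannot be improved, even by a method that knows the simulator and retrains without restriction. In the worst case, regret $\varepsilon$ requires $\exp\{\Theta(R^2/\varepsilon^2)\}$ histories. Thus a hand-chosen path is not needed for adaptation to be possible, but knowing which variables shift can save exponentially many histories. Appendix A discusses related work and Appendix B contains the proofs.

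## 2 THE PROMPT MIXTURE

### 2.1 TASKS, SHIFTS AND REGRET

An observation $z=(x,y)$ takes values in a standard Borel space. Inputs have an arbitrary fixed law $\mu$. We identify a task with the law $m$ of one observation, so that $m$ absorbs every latent variable of the simulator. Observations within a task are independent. A prior $p$ induces the history law
$$P_p^N=\int m^{\otimes N}\,p(dm).$$
Write $p_0,p_*$ for the training and deployment priors and $P_0^N,P_*^N$ for their history laws. The frozen direct PFN is $F(y\mid x,D)=P_0(y\mid x,D)$.

The *regret* of a predictor $q$ at history length $n$ is
$$\mathcal R_n(q)=\mathbb E_{D\sim P_*^n,\ x\sim\mu}\,\mathrm{KL}\big(P_*(\cdot\mid x,D)\,\|\,q(\cdot\mid x,D)\big).$$
Let $q_\pi$ be the Bayes predictor for a prior $\pi$, and let $K_N(\pi)=\mathrm{KL}(P_*^N\|P_\pi^N)$ be its cumulative regret. When $\mathrm{KL}(p_*\|\pi)$ is finite, the chain rule and data processing give
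$$\mathcal R_n(q_\pi)=K_{n+1}(\pi)-K_n(\pi),\qquad K_N(\pi)\le \mathrm{KL}(p_*\|\pi). \tag{1}$$

We allow every shift with $\mathrm{KL}(p_*\|p_0)\le R$. This includes every tilt, of any latent variables, whose log weights have range at most $R$. The simulator must satisfy two conditions.

**Assumption 1 (Overlap).** There are $\alpha\in(0,1)$ and a probability measure $u$ such that every task satisfies $m\ge\alpha u$.

**Assumption 2 (Coverage at length $\kappa$).** There are $b\ge1$ and a *reference prior* $\pi_{\rm ref}$, on tasks satisfying Assumption 1, such that $m^{\otimes\kappa}\le b\,P^\kappa_{\pi_{\rm ref}}$ for every simulator task $m$.

Call a simulator *$(\alpha,B)$-regular* if there is a task $v\ge\alpha u$ such that
$$\alpha u\le m\le Bv\quad\text{for every simulator task }m.$$
Both assumptions then hold for every $\kappa$, with $\pi_{\rm ref}=\delta_v$ and $b=B^\kappa$. The condition $v\ge\alpha u$ can always be arranged by decreasing $\alpha$ to $\alpha/B$.

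For example, $B$-class classification is regular when each label has conditional probability at least $\alpha/B$. In that case $u$ and $v$ assign uniformly random labels. Regression with a uniformly bounded mean and Gaussian noise of fixed variance is also regular: normalize the pointwise infimum and supremum of the response densities. Neither example restricts the dimension of $x$ or the complexity of the regression function.

### 2.2 THE COST OF A WRONG PRIOR

Equation 1 bounds the sum of the regrets over all lengths. It allows one length, however large, to carry constant regret. Overlap rules this out.

**Theorem 1 (Regret at a single history length).** *Let $p_*$ and $\pi$ be priors on tasks satisfying Assumption 1, with $\Delta=\mathrm{KL}(p_*\|\pi)<\infty$. For every $n\ge0$,*
$$\mathcal R_n(q_\pi)\le 4\sqrt{\frac{(1+\Delta)\,K_{n+1}(\pi)}{\alpha(n+1)}}\le\frac{4(1+\Delta)}{\sqrt{\alpha(n+1)}}. \tag{2}$$

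The second bound shows that an unadapted PFN forgets its training prior at a dimension-free rate. The first gives a target for adaptation. If a new prior keeps $\Delta$ of order $R$ and makes $K_N$ of order $RN/\kappa$ for $N\le\kappa$, then its regret is of order $R/\sqrt\kappa$ at all lengths.

### 2.3 ADAPT WITH DEPLOYMENT HISTORIES AS PROMPTS

For a prompt $C$, the prompted predictor $F(y\mid x,C\cup D)$ is the Bayes predictor for the prior $p_0(\cdot\mid C)$. Given Bayes predictors $F_j$ for priors $\pi_j$ and weights $\lambda_j\ge0$, define
$$q(y\mid x,D)=\frac{\sum_j\lambda_jL_j(D)F_j(y\mid x,D)}{\sum_j\lambda_jL_j(D)},\qquad L_j(D)=\prod_{i=1}^nF_j(y_i\mid x_i,D_{<i}). \tag{3}$$
This is the Bayes predictor for the prior proportional to $\sum_j\lambda_j\pi_j$.

Let $C_1,\dots,C_T$ be the first $\kappa$ observations of $T$ independent deployment histories. Give each prompt weight one. Give weight $b$ to the unprompted PFN and weight $b$ to the reference predictor. The resulting *prompt mixture* is $q_{\widehat\pi}$, where
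$$\widehat\pi=\frac{\sum_{t=1}^Tp_0(\cdot\mid C_t)+b\,p_0+b\,\pi_{\rm ref}}{T+2b}. \tag{4}$$
For classification, evaluating it requires only calls to the frozen PFN and the uniform predictor.

**Theorem 2 (Adaptation without a shift family).** *Suppose Assumptions 1 and 2 hold, $\kappa\ge1$ and $T\ge2\kappa b$. For every $p_*$ with $\mathrm{KL}(p_*\|p_0)\le R$ and every $n\ge0$,*
$$\mathbb E\,\mathcal R_n(q_{\widehat\pi})\le\frac{4(R+3)}{\sqrt{\alpha\max\{\kappa,n+1\}}}. \tag{5}$$
*If deployment histories instead follow an arbitrary exchangeable law, then*
$$\mathbb E\,K_N(\widehat\pi)\le\frac N\kappa K_\kappa(p_0)+\frac{2b}T,\qquad N\le\kappa. \tag{6}$$

The procedure needs neither $R$ nor an identification condition. Equation 6 does not require the deployment to be a prior shift at all.

For a regular simulator and histories of length $k$, take $\kappa=\min\{k,\lfloor\log_{2B}T\rfloor\}$. Simpler simulators need far fewer histories. Suppose tasks are indexed by $[0,1]^d$, the log-likelihood is uniformly Lipschitz in the index, and $p_0$ has a density bounded below. Integrating over a ball of radius $1/\kappa$ gives Assumption 2 with $\pi_{\rm ref}=p_0$ and $b=O(\kappa^d)$. The required $T$ is then polynomial in the inverse regret.

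### 2.4 ONE SEMANTIC PATH FOR EVERY SHIFT

An Adaptive-PFN with a finite semantic path predicts by
$$q_\lambda(y\mid x,D)=\frac{\sum_j\lambda_jT_1(j\mid D)\,T_2(y\mid x,D,j)}{\sum_j\lambda_jT_1(j\mid D)}, \tag{7}$$
where $T_1,T_2$ are frozen and only $\lambda\ge0$ depends on the deployment. Positive weight vectors are the exponential tilts with indicator features. Equation 3 has this form, with $T_1(j\mid D)\propto L_j(D)$ and $T_2=F_j$. The prompts can in fact be fixed before deployment.

**Theorem 3 (A universal semantic path).** *Suppose Assumptions 1 and 2 hold with $\kappa\ge1$. Draw $J\ge(2R+3)\kappa^4b^6$ prompts independently from $P^\kappa_{\pi_{\rm ref}}$. Form the path whose $J+2$ values are these prompts, the empty prompt and the reference predictor. With probability at least $1/2$, the following holds simultaneously for all $p_*$ with $\mathrm{KL}(p_*\|p_0)\le R$: there are weights $\lambda$ such that*
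$$\mathcal R_n(q_\lambda)\le\frac{4(R+6)}{\sqrt{\alpha\max\{\kappa,n+1\}}}\qquad\text{for every }n\ge0.$$

For classification, these prompts consist of random inputs with uniformly random labels. Drawing them requires no knowledge of the simulator's latent variables.

## 3 MATCHING LOWER BOUNDS

An *adapter* is any rule that maps $T$ deployment histories of length $k$ to a predictor $\widehat q$. It may know the simulator and use unlimited computation. Define
$$\mathcal R_{\rm data}(T,k,R)=\sup_{\text{simulators}}\ \inf_{\text{adapters}}\ \sup_{p_*}\ \sup_n\ \mathbb E\,\mathcal R_n(\widehat q),$$
$$\mathcal R_{\rm path}(J,R)=\sup_{\text{simulators}}\ \inf_{T_1,T_2}\ \sup_{p_*}\ \inf_\lambda\ \sup_n\ \mathcal R_n(q_\lambda).$$
Here simulators are $(\alpha,B)$-regular and $\mathrm{KL}(p_*\|p_0)\le R$. In the second definition, $T_1,T_2$ are arbitrary networks on a path with at most $J$ values.

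**Theorem 4 (Minimax rates).** *Fix $\alpha\in(0,1)$ and $B\ge2$. For all $R\ge1$, $k\ge1$ and $T,J\ge2$,*
$$\mathcal R_{\rm data}(T,k,R)\asymp\min\left\{1,\frac R{\sqrt{\min\{k,\log T\}}}\right\},\qquad
\mathcal R_{\rm path}(J,R)\asymp\min\left\{1,\frac R{\sqrt{\log J}}\right\},$$
*with constants depending only on $\alpha$ and $B$. The lower bounds hold for binary classification with independent label flips and $dp_*/dp_0\le e^R$.*

*If noiseless binary simulators are allowed, both quantities are at least $1/100$ for every $T,k,J$, even when $dp_*/dp_0\le2$.*

In the hard simulator, the shift is almost invisible until the history nearly identifies the task. Its whole effect on prediction then falls within $O(\sqrt n)$ consecutive lengths. The unadapted PFN is one admissible adapter, so the construction also shows that the rate $R/\sqrt n$ in Theorem 1 is sharp for $1\le R\le\sqrt n$. Without noise, the window has constant width.

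## 4 LIMITATIONS AND CONCLUSION

A direct PFN can be adapted to an unspecified prior shift by prompting alone, at the best worst-case rate available to any method. That rate is logarithmic in $T$, so correct knowledge of the shift remains valuable. Our results assume conditionally independent observations and an exact PFN. A uniform error $\zeta$ in its log predictions adds at most $(2n+1)\zeta$ to the regret of Equation 3, but we do not treat weaker notions of accuracy. The polynomial rate in Section 2.3 is not claimed to be optimal, and we report no experiments.

## A RELATED WORK

**Test-time prior adaptation.** The closest work is Adaptive-PFN (Anonymous, 2026), from which we take the problem and the reweighting formula in Equation 7. Its $1/T$ rate concerns a known parametric family and is consistent with Theorem 4. Whittle et al. (2026) and Zhao et al. (2026) adapt to a supplied prior. Zhu et al. (2026) train a network to read related tasks as a prefix. Feuer et al. (2024) optimize PFN contexts, and Genewein et al. (2025) study prompting as Bayesian conditioning. Our guarantees concern mixtures of prompts and an unknown, nonparametric shift.

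**Population prior estimation.** An average of posteriors is an expected-posterior prior (Pérez & Berger, 2002). It is also one step of nonparametric EM (Laird, 1978). Apart from its two safeguard components, Equation 4 is therefore a classical construction, and our contribution is its minimax analysis. Sharp empirical-Bayes regret bounds are known for fixed likelihoods such as the Gaussian and Poisson models (Polyanskiy & Wu, 2021; Chen & Wu, 2026; Cannella et al., 2026). Yang et al. (2013) learn priors from a totally bounded family over a class of finite VC dimension. Theorem 4 imposes neither restriction.

**Prediction under a wrong prior.** The cumulative bound in Equation 1 is classical (Solomonoff, 1978; Barron, 1998). Suwandi (2026) gives a recent cumulative bound for approximate predictors under prior shift. We know of no earlier dimension-free bound that decays at every individual length. Our proof shuffles in an artificial observation, an idea from sample amplification (Axelrod et al., 2024). The additional step is to control an unbounded log-likelihood ratio using only the divergence between the priors.

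**Other proof tools.** Lemma 1 uses a form of Han's (1978) inequality, and Theorem 3 uses PAC-Bayesian change of measure (McAllester, 1999). The lower bound combines soft covering (Hayashi, 2006), threshold decoding and its $\sqrt n$ window (Polyanskiy et al., 2010), and coset coding (Ozarow & Wyner, 1984). We prove the versions we need.

## B THEORY AND PROOFS

We first prove the single-length inequality. We then verify its two requirements for the priors in Theorems 2 and 3, and finally construct the hard simulator. Logarithms are natural unless a base is shown. We repeatedly use the Donsker–Varadhan inequality
$$\mathbb E_Pg\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^g. \tag{8}$$

### B.1 PROOF OF THEOREM 1

Set $N=n+1$, $K=K_N(\pi)$ and $\tau=(\alpha N)^{-1/2}$. The second inequality in Equation 2 follows from $K\le\Delta$. If $\tau>1$, the first follows from $\mathcal R_n(q_\pi)\le K\le\sqrt{\Delta K}$. Assume $\tau\le1$.

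**Inserting an uninformative observation.** Draw a task $M$ and, independently, flags $\xi_1,\dots,\xi_N\sim\mathrm{Bernoulli}(\alpha)$. Draw observation $i$ from $u$ if $\xi_i=1$ and from $(M-\alpha u)/(1-\alpha)$ otherwise. Given $M$, the resulting history $D$ has law $M^{\otimes N}$. Write $\mathbb E_*$ and $\mathbb E_\pi$ for expectations under the two priors, and define
$$\Lambda=\frac1{\alpha N}\sum_i\xi_i,\qquad r=\frac{dP_*^N}{dP_\pi^N}(D),\qquad \ell=\log r,\qquad w=\frac{dp_*}{d\pi}(M).$$

Reweighting either joint law by $\Lambda$ amounts to choosing a uniform position and forcing its flag to one. The history then consists of $N-1$ genuine observations, with an independent draw from $u$ inserted at a uniform position. This operation is the same under both priors. Data processing and Equation 8 with $g=\ell$ give
$$K_{N-1}(\pi)\ge\mathbb E_*[\Lambda\ell]-\log\mathbb E_\pi[\Lambda r].$$
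The terms are well defined because $\Lambda$ is bounded and $\mathbb E_*|\ell|<\infty$. Since $K=\mathbb E_*\ell$,
$$\mathcal R_n(q_\pi)\le\log\mathbb E_\pi[\Lambda r]+\mathbb E_*[(1-\Lambda)\ell]. \tag{9}$$

**The first term.** Let $t=\log\mathbb E_\pi[\Lambda r]$ and suppose $t>0$. The joint law under $\pi$, reweighted by $r$, has divergence $K$ from the original law. Equation 8 with $g=t\sum_i\xi_i$ gives
$$\alpha N\,te^t\le K+\alpha N(e^t-1).$$
Since $te^t-e^t+1\ge t^2/2$ for $t\ge0$, we obtain $t\le\tau\sqrt{2K}$. This bound is trivial when $t\le0$.

**The second term.** Let $\psi(s)=e^{-s}-1+s$. For every real $s$,
$$s^2\le\psi(s)(2+s_+).$$
For $s\le0$ this is Taylor's inequality. For $s\ge0$ it is equivalent to $(2-s)e^s\le2+s$, which follows by differentiation. Also $\mathbb E_*\psi(\ell)\le K$, because $\mathbb E_*[1/r]\le1$. By Cauchy–Schwarz,
$$\mathbb E_*[(1-\Lambda)\ell]\le\sqrt K\,\sqrt{\mathbb E_*[(1-\Lambda)^2(2+\ell_+)]}. \tag{10}$$

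Split $\ell_+\le(\log w)_++(\log(r/w))_+$. For the first part, $\Lambda$ is independent of $M$ and has variance at most $\tau^2$. Moreover $\mathbb E_*(\log w)_+\le\Delta+1/e$, because $-w\log w\le1/e$.

For the second part, $\mathbb E_*[r/w]\le\mathbb E_\pi r=1$. Hence $\log(r/w)$ exceeds $s$ with probability at most $e^{-s}$, and its positive part has second moment at most $2$. The fourth central moment of the binomial distribution gives $\mathbb E(1-\Lambda)^4\le3\tau^4+\tau^6\le4\tau^4$. Another application of Cauchy–Schwarz yields
$$\mathbb E_*[(1-\Lambda)^2(2+\ell_+)]\le\tau^2\big(2+\Delta+1/e+2\sqrt2\big)\le\tau^2(\Delta+5.2).$$

**Combining the terms.** Equations 9 and 10 give
$$\mathcal R_n(q_\pi)\le\tau\sqrt K\big(\sqrt2+\sqrt{\Delta+5.2}\big)\le4\tau\sqrt{K(1+\Delta)}.\qquad\square$$

### B.2 AVERAGING POSTERIORS

Write $G^N=P^N_{\pi_{\rm ref}}$. Marginalizing Assumption 2 gives $m^{\otimes N}\le bG^N$ for all $N\le\kappa$. Let $f_m\in[0,b]$ be a jointly measurable density of $m^{\otimes\kappa}$ with respect to $G^\kappa$. Let $f_0$ be its average under $p_0$ and, when $p_*\ll p_0$, let $f_*$ be its average under $p_*$. Then
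$$p_0(dm\mid C)=\frac{f_m(C)}{f_0(C)}\,p_0(dm).$$
If $f_0(C)=0$, set this posterior equal to $p_0$. In that case $f_*(C)=0$ as well.

The population version of the prompt average is
$$\bar p=\int p_0(\cdot\mid C)\,P_*^\kappa(dC).$$

**Lemma 1.** *(i) For any exchangeable $P_*^\kappa$ and every $N\le\kappa$, we have $K_N(\bar p)\le(N/\kappa)K_\kappa(p_0)$.*

*(ii) If $p_*\ll p_0$, the function*
$$g(m)=\int\frac{f_*f_m}{1+f_0}\,dG^\kappa$$
*satisfies $\mathbb E_{p_*}[-\log g]\le\log2$.*

*Proof.* (i) We may assume $K_\kappa(p_0)<\infty$. Draw $C\sim P_*^\kappa$ and then $M\sim p_0(\cdot\mid C)$, so that $M\sim\bar p$. The divergence of this joint law from the training law of $(M,C)$ is $K_\kappa(p_0)$. Let $\nu_M$ be the conditional law of $C$ given $M$. Applying the chain rule in the other order gives
$$\mathbb E\,\mathrm{KL}(\nu_M\|M^{\otimes\kappa})\le K_\kappa(p_0).$$

The posterior is symmetric in the observations, so $\nu_M$ is exchangeable. For an exchangeable law $\nu$ with $N$-coordinate marginal $\nu^N$,
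$$\mathrm{KL}(\nu^N\|m^{\otimes N})=\sum_{i=1}^N\mathbb E\,\mathrm{KL}\big(\nu(dz_i\mid z_{<i})\,\|\,m\big).$$
The summands are nondecreasing in $i$. Indeed, dropping one conditioning variable cannot increase a summand, by convexity, and produces the preceding one, by exchangeability. Thus
$$\mathrm{KL}(\nu_M^N\|M^{\otimes N})\le\frac N\kappa\,\mathrm{KL}(\nu_M\|M^{\otimes\kappa}).$$
The averages of $\nu_M^N$ and $M^{\otimes N}$ are $P_*^N$ and $P_{\bar p}^N$. Joint convexity proves (i).

(ii) We have $g(m)=\mathbb E_{C\sim m^{\otimes\kappa}}[f_*/(1+f_0)]$. Jensen's inequality gives
$$\mathbb E_{p_*}[1/g]\le\mathbb E_{C\sim P_*^\kappa}\frac{1+f_0}{f_*}\le\int(1+f_0)\,dG^\kappa=2.$$
Apply Jensen's inequality once more. $\square$

**Lemma 2.** *If $X_1,\dots,X_T$ are i.i.d. in $[0,b]$ with mean $a>0$, then*
$$\mathbb E\log\frac{a\,(T+2b)}{b+\sum_tX_t}\le\frac{2b}T.$$

*Proof.* Let $S=\sum_tX_t$ and let $X_0$ be another independent copy. With the convention $0/0=0$, symmetry gives
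$$a\,\mathbb E\frac1{b+S}\le\mathbb E\frac{X_0}{X_0+S}\le\frac1{T+1}.$$
By Jensen's inequality, the expectation in the lemma is at most $\log\frac{T+2b}{T+1}\le2b/T$. $\square$

We also use a direct consequence of the definition of divergence. For a positive function $\varphi$,
$$\pi\ge\varphi\,p_0\quad\Longrightarrow\quad\mathrm{KL}(p_*\|\pi)\le\mathrm{KL}(p_*\|p_0)+\mathbb E_{p_*}[-\log\varphi]. \tag{11}$$

### B.3 PROOF OF THEOREM 2

**Short histories.** Fix $N\le\kappa$ and a history $D$ of length $N$. Let $X_t\in[0,b]$ be the density at $D$, with respect to $G^N$, of the history law induced by $p_0(\cdot\mid C_t)$. The $X_t$ are i.i.d., and their mean is the density of $P_{\bar p}^N$.

The reference component in Equation 4 makes the density of $P_{\widehat\pi}^N$ at least $(b+\sum_tX_t)/(T+2b)$. Apply Lemma 2 and integrate over $D\sim P_*^N$ to obtain
$$\mathbb E\,K_N(\widehat\pi)\le K_N(\bar p)+2b/T.$$
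Lemma 1(i) now proves Equation 6.

**Divergence between the priors.** Suppose $\mathrm{KL}(p_*\|p_0)\le R$. For fixed $m$, the variables
$$Y_t(m)=\frac{f_m(C_t)}{1+f_0(C_t)}$$
are i.i.d. in $[0,b]$ with mean $g(m)$. Equation 4 gives
$$\widehat\pi(dm)\ge\frac{b+\sum_tY_t(m)}{T+2b}\,p_0(dm).$$
Equation 11, Lemma 2 and Lemma 1(ii) imply
$$\mathbb E\,\mathrm{KL}(p_*\|\widehat\pi)\le R+\log2+2b/T\le R+2.$$

**Prediction.** Since $2b/T\le1/\kappa$, the two preceding bounds and Equation 1 give
$$\mathbb E\,K_N(\widehat\pi)\le(R+2)\min\{1,N/\kappa\}\qquad\text{for every }N\ge1.$$
Apply Theorem 1 to $\widehat\pi$ and take expectations using Cauchy–Schwarz. This proves Equation 5. $\square$

### B.4 PROOF OF THEOREM 3

**Uniform approximation by the dictionary.** Let $C_1,\dots,C_J\sim G^\kappa$. For a function $\phi(\omega,C)\in[0,b^2]$, define
$$E(\omega)=\frac1J\sum_j\phi(\omega,C_j)-\int\phi(\omega,C)\,G^\kappa(dC).$$
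Integrating Hoeffding's tail bound gives $\mathbb E\exp\{JE(\omega)^2/b^4\}\le3$. For any fixed probability measure $\nu_0$, Markov's inequality shows that
$$\int\exp\{JE^2/b^4\}\,d\nu_0\le18$$
with probability at least $5/6$. On this event, Equation 8 gives, for all $\nu$ at once,
$$\int|E|\,d\nu\le b^2\sqrt{\frac{\mathrm{KL}(\nu\|\nu_0)+3}J}.$$

Apply this three times:

| $\omega$ | $\phi(\omega,C)$ | $\nu_0$ | $\nu$ |
|---|---|---|---|
| $m$ | $f_m(C)$ | $p_0$ | $p_*$ |
| $(m,D)$ | $f_m(C)\int f_{m'}(D)\,p_0(dm'\mid C)$ | $p_0\otimes G^\kappa$ | $p_*\otimes G^\kappa$ |
| $(m,m')$ | $f_m(C)f_{m'}(C)/(1+f_0(C))$ | $p_0\otimes p_0$ | $p_*\otimes p_*$ |

Put $\gamma=1/\kappa$. With probability at least $1/2$, all three integrated errors are at most
$$\delta=b^2\sqrt{(2R+3)/J}\le\gamma^2/b$$
for every allowed $p_*$. Fix a dictionary with this property.

**The weights.** Given $p_*$, define
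$$\sigma=\frac1J\sum_jf_*(C_j)\,p_0(\cdot\mid C_j),\qquad \pi=\frac{\sigma+\gamma p_0+\gamma\pi_{\rm ref}}Z,$$
where $Z$ normalizes the measure. By Equation 3, $q_\pi$ is a reweighting of the path. The first row of the table gives $\log Z\le\delta+2\gamma\le3\gamma$.

We use the inequality
$$\log\frac a{a'+\gamma}\le\frac{|a-a'|}\gamma,\qquad a,a'\ge0. \tag{12}$$

**Short histories.** For $N\le\kappa$, let $\widehat f_N$ and $\bar f_N$ be the densities, with respect to $G^N$, of the history measures induced by $\sigma$ and $\bar p$. The second row gives $\|\widehat f_\kappa-\bar f_\kappa\|_{L^1(G^\kappa)}\le\delta$. Marginalization preserves this bound for smaller $N$.

The density of $P_\pi^N$ is at least $(\widehat f_N+\gamma)/Z$, and that of $P_*^N$ is at most $b$. Equation 12 and Lemma 1(i) give
$$K_N(\pi)\le K_N(\bar p)+b\delta/\gamma+\log Z\le(R+4)N/\kappa.$$

**Divergence between the priors.** Set
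$$\widehat g(m)=\frac1J\sum_j\frac{f_*(C_j)f_m(C_j)}{1+f_0(C_j)}.$$
Then $\pi\ge Z^{-1}(\widehat g+\gamma)p_0$, and the third row gives $\mathbb E_{p_*}|\widehat g-g|\le\delta$. Equations 11 and 12 and Lemma 1(ii) yield
$$\mathrm{KL}(p_*\|\pi)\le R+\log2+\delta/\gamma+\log Z\le R+5.$$
Hence $K_N(\pi)\le(R+5)\min\{1,N/\kappa\}$ for all $N\ge1$. Theorem 1 completes the proof. $\square$

### B.5 PROOF OF THEOREM 4

**Upper bounds.** Predicting with $v$ has regret at most $\log B$. This covers bounded $T$ or $J$ and the cases in which the stated minimum equals one. Otherwise, apply Theorem 2 with $\kappa=\min\{k,\lfloor\log_{2B}T\rfloor\}$, which is permitted because $2\kappa B^\kappa\le(2B)^\kappa$. For the path bound we may assume $R\le\sqrt{\log J}$. Apply Theorem 3 with $J-2$ prompts and $\kappa$ a sufficiently small multiple of $\log J$.

In the rest of the proof, constants depend only on $\alpha$, and $d$ is a sufficiently large integer. Write $H_2$ for binary entropy in nats.

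**The simulator.** Set
$$c_\alpha=\log2-H_2(\alpha/2)>0,\qquad L=2\lceil2d/c_\alpha\rceil.$$
Draw $a_1,\dots,a_L\in\mathbb F_2^d$ and $\beta_1,\dots,\beta_L\in\mathbb F_2$ independently and uniformly. We call these choices the *code*. For $\theta\in\mathbb F_2^d$, define the labeling
$$c_\theta(x)=\langle\theta,a_x\rangle+\beta_x,\qquad x\in\{1,\dots,L\}.$$
Over the random code, these labelings are uniform on $\mathbb F_2^L$ and pairwise independent.

The training prior makes $\theta$ uniform. Inputs are uniform, and $y$ equals $c_\theta(x)$ flipped with probability $\alpha/2$. For every code, this simulator is $(\alpha,2)$-regular.

**The shifts.** Fix an integer $1\le\rho\le\sqrt d$ and put $d'=d-\rho$. For a function $h:\mathbb F_2^{d'}\to\mathbb F_2^\rho$, let $p_h$ be uniform on its graph
$$S_h=\{(\vartheta,h(\vartheta)):\vartheta\in\mathbb F_2^{d'}\}.$$
Then $dp_h/dp_0\le2^\rho$. We use two laws for $h$: a uniformly random function and a uniformly random constant. Under either law each value $h(\vartheta)$ is uniform, so $\mathbb E_hp_h=p_0$. For a fixed code and a history $D_n$ of length $n$, define
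$$I_n=I(h;D_n)=\mathbb E_h\,\mathrm{KL}(P_{p_h}^n\|P_0^n)\in[0,\rho\log2].$$

**Step 1: locating the window.** Let $P_c^n$ be the history law for a labeling $c$, and let $U^n$ be its average over uniform $c\in\mathbb F_2^L$. Define
$$\iota_n(c,D)=\log\frac{P_c^n(D)}{U^n(D)}=\sum_{x=1}^L\log\frac2{1+e^{-\chi s_x}},\qquad \chi=\log\frac{2-\alpha}\alpha.$$
Here $s_x$ is the number of labels at $x$ that agree with $c(x)$, minus the number that disagree.

When $D\sim P_c^n$, the law of $\iota_n$ does not depend on $c$. Changing one observation changes $\iota_n$ by at most $2\chi$, so the bounded-differences variance inequality gives $\operatorname{Var}\iota_n\le n\chi^2$.

For uniform $c$, the increment $\mathbb E\iota_{n+1}-\mathbb E\iota_n$ equals $H(y\mid x,D_n)-H_2(\alpha/2)$. This lies in $[0,\log2]$. For $n<L/2$ it is at least $c_\alpha/2$, because the next input is new with probability at least $1/2$. In particular, $\mathbb E\iota_{L/2}\ge d$.

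Put $s=20\chi\sqrt L$. Let $n_1$ be the last index with $\mathbb E\iota_n\le d'\log2-2s$, and let $n_2$ be the first with $\mathbb E\iota_n\ge d\log2+2s$. For large $d$,
$$0\le n_1<n_2\le L/2,\qquad n_2-n_1=O(\sqrt d).$$
Chebyshev's inequality and the size of $s$ give
$$\Pr(\iota_{n_1}>d'\log2-s)\le\tfrac1{800},\qquad \Pr(\iota_{n_2}<d\log2+s)\le\tfrac1{800},\qquad e^{-s/2}\le\tfrac1{800}. \tag{13}$$

**Step 2: little information at $n_1$.** Let $S\subseteq\mathbb F_2^d$ be a fixed set with $|S|\ge2^{d'}$. Relative to $U^{n_1}$, the history law under the uniform prior on $S$ has density
$$|S|^{-1}\sum_{\theta\in S}e^{\iota_{n_1}(c_\theta,D)}.$$
For each $D$, every summand has mean one over the code. Split each summand according to whether it exceeds $2^{d'}e^{-s}$.

The large parts contribute at most $1/800$ to the expected total variation from $U^{n_1}$, by Equation 13. By pairwise independence, the average of the small parts has variance at most $e^{-s}$, so it contributes at most $e^{-s/2}/2$. Applying this to $S_h$ and to $\mathbb F_2^d$ gives
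$$\mathbb E\,\mathrm{TV}(P_{p_h}^{n_1},P_0^{n_1})\le3/800.$$
For $1\le r\le2^\rho$, we have $r\log r\le(1+\rho\log2)(r-1)$. The divergence is therefore at most $1+\rho\log2$ times the total variation, and
$$\mathbb E_{\rm code}\,I_{n_1}\le0.01\rho.$$

**Step 3: nearly all the information at $n_2$.** Let $\widehat\theta$ be the unique $\theta'$ with $\iota_{n_2}(c_{\theta'},D)\ge d\log2+s$, and set $\widehat\theta=0$ if there is no unique one. This estimator does not use $h$.

By pairwise independence and Markov's inequality, each incorrect $\theta'$ passes the threshold with probability at most $2^{-d}e^{-s}$. Equation 13 then shows that $\widehat\theta=\theta\in S_h$ with probability at least $399/400$. If $h$ were independent of the code and history, the event $\widehat\theta\in S_h$ would have probability $2^{-\rho}$. Data processing for this event gives
$$\mathbb E_{\rm code}\,I_{n_2}\ge\tfrac{399}{400}\rho\log2-H_2(1/400)\ge0.67\rho.$$

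**Step 4: fixing the code.** The nonnegative variable $\rho\log2-(I_{n_2}-I_{n_1})$ has mean at most $0.034\rho$. By Markov's inequality, for each of the two laws of $h$, we have $I_{n_2}-I_{n_1}\ge\rho/2$ with probability at least $4/5$.

We also require that any set of at most $c_0d$ of the vectors $a_x$ remain linearly independent after restriction to their first $d'$ coordinates. This fails with probability at most
$$2^{-d'}\sum_{j\le c_0d}\binom Lj,$$
which tends to zero for a sufficiently small constant $c_0\le1/2$.

Fix a code with all three properties. For each law of $h$, some $n\in[n_1,n_2)$ satisfies
$$I(h;y\mid x,D_n)=I_{n+1}-I_n\ge\frac\rho{2(n_2-n_1)}\ge\frac{c_1\rho}{\sqrt d}. \tag{14}$$

**Step 5: from information to regret.** Suppose a predictor depends on the deployment only through a variable $V$ that is independent of the test task given $h$. Its regret at the length in Equation 14, averaged over $h$, is at least
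$$H(y\mid x,D_n,V)-H(y\mid x,D_n,h)\ge I(h;y\mid x,D_n)-I(V;\theta), \tag{15}$$
where $\theta$ indexes the test task. The inequality uses $I(V;y\mid x,D_n)\le I(V;\theta)$. There are three cases.

*Short deployment histories.* Suppose $k\le c_0d$ and let $h$ be a random constant. By the linear independence in Step 4, the clean labels at any $k$ or fewer distinct inputs are uniform under every $p_h$. The deployment histories are thus independent of $h$, whatever their number. Taking $V$ to be these histories gives $I(V;\theta)=0$.

*Few deployment histories.* Suppose $\log_2T\le c_0d$ and let $h$ be a random function. Its values are independent, so for any $V$,
$$I(V;\theta)=2^{-d'}\sum_\vartheta I(V;h(\vartheta))\le2^{-d'}I(V;h). \tag{16}$$
The deployment histories depend on $h$ only through $T$ task indices of $d$ bits each. Hence $I(V;\theta)\le2^{-d'}Td$, which is exponentially small in $d$.

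*A small semantic path.* Suppose $\log_2J\le c_0d$, and again let $h$ be a random function. The weights $\lambda$ may depend arbitrarily on $h$. For each $(x,D_n)$, let $i$ count the values $t\in\{1,\dots,d^2\}$ for which
$$\sum_j\lambda_jT_1(j\mid D_n)\{T_2(1\mid x,D_n,j)-t/d^2\}\ge0.$$
Define the rounded predictor $\widetilde q(1\mid x,D_n)=(i+1)/(d^2+2)$. For both labels, $\widetilde q\ge q_\lambda\,d^2/(d^2+2)$. Rounding therefore adds at most $2/d^2$ to the regret.

The rounded predictor is determined by $W=L(2L)^nd^2$ homogeneous linear inequalities in $\lambda\in\mathbb R^J$. Homogeneous halfspaces have VC dimension $J$, so Sauer's lemma allows at most $(W+1)^J$ such predictors. Taking $V=\widetilde q$ in Equation 16 gives $I(V;\theta)=O(2^{-d'}Jd\log d)$, which is again exponentially small.

In every case, Equations 14 and 15 give regret at least $c_1\rho/(2\sqrt d)$ for some $h$. Choose $d$ to be the larger of a fixed constant and $\lceil\min\{k,\log_2T\}/c_0\rceil$, or $\lceil(\log_2J)/c_0\rceil$ for the path bound. Take
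$$\rho=\min\{\lfloor R/\log2\rfloor,\lfloor\sqrt d\rfloor\}.$$
Then $dp_h/dp_0\le e^R$, and both lower bounds follow.

**Noiseless labels.** Remove the label flips and take $L=d^3$ and $\rho=1$. Now $\iota_n/\log2$ is the number of distinct inputs. It never exceeds $n$, and it equals $n$ except with probability at most $n^2/L$. For large $d$, Equation 13 therefore holds with
$$s=20\log2,\qquad n_1=d-21,\qquad n_2=d+20.$$
Steps 2 and 3 are unchanged. For a random function $h$, they give a code and a length with $I(h;y\mid x,D_n)\ge1/82$. For any fixed $T$ and $J$, the error terms in the last two cases of Step 5 vanish as $d\to\infty$. The regret thus exceeds $1/100$ for large $d$. $\square$
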